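# A converse of Mercer's theorem and the price of indefiniteness in regularization networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mercer's theorem holds for every sampling distribution, and the operator analysis of learning with indefinite kernels assumes a Mercer-type bound in its place. We determine when this assumption is valid for every distribution. On a connected domain of dimension at least two, a continuous symmetric kernel with linearly independent sections has a uniformly convergent eigenfunction expansion for every non-degenerate measure if and only if it is semi-definite up to finite rank. For all other such kernels, including the sigmoid kernel and differences of Gaussians, a generic measure gives the eigenfunctions the fastest power growth possible. The same dichotomy governs learning. For smooth kernels and targets of regularity $0<r\le1$, the squared error of the regularization network decays with exponent at least $\min\{2r,1\}$ in the first case. In the second case the worst exponent is exactly $r$, and no choice of the coefficients improves it.

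**Keywords:** Indefinite kernel; Mercer's theorem; Regularization network; Coefficient regularization; Learning rates; Lower bounds

## 1. Introduction

A kernel is chosen without knowledge of the distribution of the data. For positive semi-definite kernels this does not obstruct the spectral analysis, because Mercer's theorem [13,2] applies to every distribution. Several kernels in practical use are indefinite, among them the sigmoid kernel and the fractional power polynomials [9]. We ask which indefinite kernels retain this distribution-free property, and what is lost with the others.

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$ with marginal $\nu$ and regression function $f_\rho(x)=\mathbb E(y|x)$. Given a continuous kernel $K$ and an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, the regularization network is

$$
f_{\mathbf z}=f_{\alpha_{\mathbf z}},\qquad f_\alpha=\sum_{i=1}^m\alpha_iK(\cdot,x_i),\qquad 
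\alpha_{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m(y_i-f_\alpha(x_i))^2+\lambda m\sum_{i=1}^m\alpha_i^2\Big\}. \tag{1.1}
$$

Its consistency was studied by Sun and Wu [17].

Define $L_\nu f(x)=\int K(x,t)f(t)\,d\nu(t)$ for every $x\in X$, and write $\|\cdot\|_\nu$ for the norm of $L^2_\nu$. Let $(\sigma_\ell,\phi_\ell,\psi_\ell)$ be a singular system of $L_\nu$, with $\sigma_1\ge\sigma_2\ge\dots>0$ and with the continuous representatives $\phi_\ell=\sigma_\ell^{-1}L_\nu\psi_\ell$. For symmetric $K$ we take the $\phi_\ell$ to be eigenfunctions, with eigenvalues $\mu_\ell=\pm\sigma_\ell$. Consider the conditions

$$
\sup_{x\in X}\sum_\ell\sigma_\ell^\theta\phi_\ell(x)^2<\infty, \tag{$M_\theta$}
$$

known for positive kernels as embedding conditions [3]. With $\kappa=\max\{1,\|K\|_\infty\}$, Bessel's inequality gives

$$
\sum_\ell\sigma_\ell^2\phi_\ell(x)^2\le\kappa^2, \tag{1.2}
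$$

so $(M_2)$ always holds. Mercer's theorem gives $(M_1)$ for positive semi-definite kernels.

Wu [18] assumed $(M_1)$, together with its analogue for $\psi_\ell$, and analyzed (1.1) in the reproducing kernel Hilbert space of $K_0=\sum_\ell\sigma_\ell\phi_\ell\otimes\phi_\ell$. The rates obtained there were slower than those known for positive kernels, which raised the question of whether indefiniteness has a real cost. Later work [4,10,12] adopted the same assumption and reached the rates of positive kernels, namely $m^{-2\alpha r/(2\alpha r+1)}$ for the squared error when $\sigma_\ell=O(\ell^{-\alpha})$ and $f_\rho$ has regularity $\frac12\le r\le 2$ (see [12, Corollary 1]).

These results suggest that there is no cost, provided that $(M_1)$ is a mild condition. It involves the unknown marginal, however, so one needs a criterion in terms of $K$ alone. It is stated in [12, Section 2], with reference to [4], that the condition holds for kernels with a Kolmogorov decomposition, and in particular for linear combinations of positive definite kernels. What is classical is that Mercer's theorem survives finitely many negative eigenvalues. Jeong and Townsend [7] construct particular indefinite kernels for which it fails under Lebesgue measure, and give sufficient conditions for weaker forms of convergence. We know of no earlier converse.

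We prove that the classical extension is the only one for symmetric kernels with independent sections in dimension at least two. Unless $K$ or $-K$ is positive semi-definite up to finite rank, a generic marginal violates $(M_\theta)$ for *every* $\theta<2$. This happens for a difference of two Gaussians, so the criterion quoted in [12] is not valid for arbitrary non-degenerate marginals.

The failure affects the learning rates as well. For smooth kernels and $r=\frac12$, the squared error is nearly $m^{-1}$ on one side of the dichotomy, while on the other side its worst exponent is exactly $\frac12$.

Section 2 contains the facts on kernel matrices that we need, and Section 3 proves the converse of Mercer's theorem. Section 4 shows that the hypotheses on dimension and independence cannot be dropped. Learning rates are derived in Section 5, and Section 6 discusses the scope of the results.

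## 2. Structure of indefinite kernel matrices

Except in Section 4, $X$ is the closure of a bounded connected open set $\Omega\subset\mathbb R^d$ with $d\ge2$. The kernel $K$ is continuous, and it is symmetric only where we say so. For a finite set $F\subset X$ let $K_F=[K(x,t)]_{x,t\in F}$.

**Assumption A.** Each of the families $\{K(\cdot,t):t\in X\}$ and $\{K(x,\cdot):x\in X\}$ is linearly independent.

Every symmetric universal kernel satisfies this assumption, since a linear relation among its sections would give a nonzero measure annihilating a dense subspace of $C(X)$.

We call $K$ *essentially definite* if $K=R\pm G$, where $R$ is a continuous kernel of finite rank, symmetric if $K$ is, and $\det G_F\ge0$ for all finite $F$. In the symmetric case $G$ is then positive semi-definite, so the matrices $K_F$ cannot have arbitrarily many eigenvalues of both signs.

Ordered $n$-tuples of distinct points in a connected open subset of $\mathbb R^d$ form a connected set, because the excluded diagonals have codimension $d\ge2$. The idea of combining such connectedness with the signs of determinants goes back to Mairhuber [11]. Sign patterns like those in the next proof also occur for matrices with negative principal minors [15].

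**Lemma 2.1.** *Let $\Omega'\subset\mathbb R^d$ be open and connected, and let $G$ be a continuous kernel on $\Omega'$ with $\det G_F\neq0$ whenever $1\le|F|\le3$. Then the determinants of orders one and three have the same sign.*

**Proof.** By connectedness the sign of $\det G_F$ depends only on $|F|$. Suppose the assertion is false. Replacing $G$ by $-G$ if necessary, we may assume that $G(x,x)>0$ and that the determinants of order three are negative. Shrink $\Omega'$ to a ball on which $G>0$.

For three distinct points let $A=[G(x_i,x_j)]=[a_{ij}]$ and $B=A^{-1}=[b_{ij}]$. By Cramer's rule the $b_{ii}$ are nonzero and have a common sign $s$, independent of the points. For $\{i,j,k\}=\{1,2,3\}$, Jacobi's identity gives

$$
b_{ii}b_{jj}-b_{ij}b_{ji}=a_{kk}/\det A<0 .
$$

Hence $b_{12}$ never vanishes, and so has constant sign. Permuting the points shows that all off-diagonal entries of $B$ have this sign. It must be $-s$, because $A$ has positive entries and $(AB)_{12}=0$. Computing $A=B^{-1}$ by cofactors now gives

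$$
a_{12}=(b_{13}b_{32}-b_{12}b_{33})\det A<0,
$$

a contradiction. $\square$

Some indefinite kernels, such as the multiquadric, have only nonsingular kernel matrices [14]. For kernels that are not essentially definite, singular matrices occur however many points have already been fixed.

**Lemma 2.2.** *If $K$ is not essentially definite, then every finite set $E\subset X$ is contained in a finite set $F$ with $\det K_F=0$.*

**Proof.** Suppose that $\det K_F\ne0$ for all finite $F\supset E$, where we may take $E$ nonempty. For $U\subset\Omega\setminus E$ with $|U|=n$, the sign $s_n$ of $\det K_{E\cup U}$ depends only on $n$. For $F\supset E$ consider the Schur complement

$$
K^F(x,t)=K(x,t)-\sum_{u,v\in F}K(x,u)(K_F^{-1})_{uv}K(v,t).
$$

It differs from $K$ by a continuous kernel of finite rank, and it is symmetric if $K$ is. For $U$ disjoint from $F$,

$$
\det (K^F)_U=\det K_{F\cup U}/\det K_F .
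$$

Let $F$ consist of $E$ and $n-1$ further points of $\Omega$. Lemma 2.1, applied to $K^F$ on $\Omega\setminus F$, gives $s_{n+2}=s_n$ for every $n\ge1$.

Now let $F$ consist of $E$ and one further point of $\Omega$. The determinants of order $n$ of $K^F$ on $\Omega\setminus F$ have sign $s_{n+1}s_1=(s_1s_2)^n$. Thus those of $G=s_1s_2K^F$ are positive on $\Omega\setminus F$, and nonnegative on $X$ by continuity. So $K$ is essentially definite. $\square$

The following analytic kernels satisfy Assumption A and are not essentially definite.

**Example 2.3.** Let $K(x,t)=e^{-a|x-t|^2}-ce^{-b|x-t|^2}$ with $0<a<b$ and $0<c\le1$. Then $K(x,t)=\int e^{i\omega\cdot(x-t)}p(\omega)\,d\omega$, where $p$ is positive near the origin and negative far from it.

A relation $\sum_jv_jK(\cdot,t_j)=0$ on $X$ extends to $\mathbb R^d$ by analyticity, and taking Fourier transforms gives $v=0$.

The functions $e^{i\omega\cdot x}$, $x\in\Omega$, span a dense subspace of $L^2(|p|\,d\omega)$, because $g|p|$ has an entire Fourier transform for each $g$ in that space. The Hermitian form of a kernel matrix is $\int|\sum_jv_je^{i\omega\cdot x_j}|^2p\,d\omega$. By density, these forms have positive and negative subspaces of arbitrarily large dimension.

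**Example 2.4.** Let $0\in\Omega$ and $K(x,t)=k(x\cdot t)$, where $k$ is real analytic with Taylor coefficients $k_n$ at zero. Suppose that $k_0\ne0$, that $k_n\neq0$ for infinitely many even and infinitely many odd $n$, and that each sign occurs infinitely often.

Given a relation $\sum_jv_jK(\cdot,t_j)=0$, choose a unit vector $e$ for which the numbers $c_j=e\cdot t_j$ are distinct. Restricting to the line $\mathbb Re$ gives $\sum_jv_jc_j^n=0$ whenever $k_n\ne0$. Letting $n\to\infty$ through both parities eliminates the $v_j$ with $c_j\neq0$, in decreasing order of $|c_j|$. The case $n=0$ eliminates any remaining one.

On this line, divided differences show that the kernel matrix of $n+1$ points tending to zero is congruent to a matrix tending to $\operatorname{diag}(k_0,\dots,k_n)$. Hence $K$ is not essentially definite.

The hypotheses hold for $(1+x\cdot t)^\gamma$ with non-integer $\gamma>0$ and $X$ inside the open unit ball. They also hold for $\tanh(a\,x\cdot t+b)$ with $ab\ne0$. In that case $k(u)$ and $k(-u)$ have different poles, so neither the even nor the odd part of $k$ is a polynomial. No pole is real, so by Pringsheim's theorem the $k_n$ are neither eventually nonnegative nor eventually nonpositive.

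## 3. Converse of Mercer's theorem

Let $\mathcal P$ be the compact metrizable space of Borel probability measures on $X$, with the weak topology. A measure is *non-degenerate* if its support is $X$. The non-degenerate measures form a dense $G_\delta$ subset of $\mathcal P$, since $\{\nu:\nu(V)>0\}$ is open and dense for every nonempty open $V$.

**Theorem 3.1.** *Let $K$ be symmetric and satisfy Assumption A. The following statements are equivalent.*

(i) *$K$ is essentially definite.*

(ii) *For every non-degenerate $\nu$, the series $\sum_\ell\mu_\ell\phi_\ell(x)\phi_\ell(t)$ converges uniformly on $X\times X$.*

(iii) *Condition $(M_1)$ holds for every non-degenerate $\nu$.*

(iv) *For each $\nu$ in some non-meager subset of $\mathcal P$, there is $\theta\in(0,2)$ with $\sup_\ell\sigma_\ell^\theta\|\phi_\ell\|_\infty^2<\infty$.*

*In this case the series in (ii) converges absolutely and its sum is $K$.*

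The main implication follows from the next result, which does not require symmetry. It says that the exponent in the trivial bound $\|\phi_\ell\|_\infty\le\kappa\sigma_\ell^{-1}$ is generically sharp.

**Theorem 3.2.** *Suppose that $K$ satisfies Assumption A and is not essentially definite. There is a dense $G_\delta$ set of non-degenerate measures $\nu$ such that, for every singular system of $L_\nu$,*

$$
\sup_\ell\sigma_\ell^\theta\|\phi_\ell\|_\infty^2=\infty\qquad\text{for all }0<\theta<2 .
$$

*If $K$ is real analytic near $X\times X$, this set can be chosen so that, for each of its members, $\sup_\ell\sigma_\ell^\theta\phi_\ell(x)^2=\infty$ for all $0<\theta<2$ and all $x$ in a dense $G_\delta$ subset of $X$.*

For the kernels of Examples 2.3 and 2.4 and a generic measure, the Mercer series therefore has unbounded terms at a generic point of the diagonal. It diverges there in every order of summation.

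Individual singular functions need not depend continuously on $\nu$, so we work with spectral averages.

**Lemma 3.3.** *Let $h$ be continuous with compact support in $(0,\infty)$. Then $\sum_\ell h(\sigma_\ell)\phi_\ell(x)^2$ does not depend on the singular system and is continuous in $(\nu,x)\in\mathcal P\times X$. The sum $\sum_\ell h(\sigma_\ell)$ is continuous in $\nu$.*

**Proof.** Write $h(s)=s^2p(s^2)$ with $p$ continuous and $p(0)=0$. Since $\langle K(x,\cdot),\psi_\ell\rangle_\nu=\sigma_\ell\phi_\ell(x)$, the first sum equals

$$
\big\langle K(x,\cdot),\,p(L_\nu^*L_\nu)K(x,\cdot)\big\rangle_\nu .
$$

Replacing $p$ by a polynomial $q$ changes this expression by at most $\kappa^2\|p-q\|_{C[0,\kappa^2]}$. For a polynomial, the expression is a finite sum of integrals of continuous functions against product powers of $\nu$, and so is jointly continuous. Uniform approximation proves the first assertion. Integrating in $x$ against $\nu$ proves the second. $\square$

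**Proof of Theorem 3.2.** Fix $\theta\in(0,2)$ and $M>0$. Let $V=X$, or, in the analytic case, let $V$ be any nonempty relatively open subset of $X$. Let $\mathcal U(\theta,M,V)$ consist of the measures $\nu$ for which

$$
\sum_\ell h(\sigma_\ell)\big(\sigma_\ell^\theta\phi_\ell(x)^2-M\big)>0 \tag{3.1}
$$

for some $x\in V$ and some $h\ge0$ as in Lemma 3.3. By that lemma the set is open. Inequality (3.1) forces $\sigma_\ell^\theta\phi_\ell(x)^2>M$ for some $\ell$, whichever singular system is used.

We show that $\mathcal U(\theta,M,V)$ meets every nonempty open set $\mathcal O\subset\mathcal P$. The set $\mathcal O$ contains a finitely supported measure. By Lemma 2.2, after adding small masses, it contains a measure $\nu_0$ whose support is a finite set $F$ with $\det K_F=0$. Choose $v\ne0$ with $K_Fv=0$ and put

$$
f=\sum_{t\in F}v_tK(\cdot,t).
$$

This function vanishes on $F$. By Assumption A it is not identically zero, and in the analytic case it cannot vanish on all of $V$. Choose $x\in V$ with $f(x)\ne0$ and normalize $v$ so that $f(x)=1$.

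For $0<\varepsilon\le\frac12$ let $\nu_\varepsilon=(1-\varepsilon)\nu_0+\varepsilon\delta_x$. Define $g(t)=v_t/\nu_\varepsilon(\{t\})$ on $F$ and $g(x)=0$. Then

$$
L_{\nu_\varepsilon}g=f,\qquad \|g\|_{\nu_\varepsilon}\le C,\qquad\|f\|_{\nu_\varepsilon}=\sqrt\varepsilon,
$$

with $C$ independent of $\varepsilon$. A singular system of $L_{\nu_\varepsilon}$ has at most $n=|F|+1$ members. With $\gamma_\ell=\langle g,\psi_\ell\rangle_{\nu_\varepsilon}$ we have

$$
\sum_\ell\sigma_\ell\gamma_\ell\phi_\ell(x)=1,\qquad|\gamma_\ell|\le C,\qquad\sigma_\ell|\gamma_\ell|\le\sqrt\varepsilon .
$$

Some term of the sum is at least $1/n$. For its index $\ell$, both $\sigma_\ell|\phi_\ell(x)|\ge(nC)^{-1}$ and $|\phi_\ell(x)|\ge(n\sqrt\varepsilon)^{-1}$. Hence

$$
\sigma_\ell^\theta\phi_\ell(x)^2\ge(nC)^{-\theta}(n\sqrt\varepsilon)^{\theta-2}.
$$

For small $\varepsilon$ the right side exceeds $nM$, and $\nu_\varepsilon\in\mathcal O$. Then (3.1) holds for any $h$ with $0\le h\le1$ and $h(\sigma_\ell)=1$. This proves density.

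Intersect the sets $\mathcal U(\theta,M,X)$, over rational $\theta$ and integer $M$, with the set of non-degenerate measures. Baire's theorem gives the first assertion for rational $\theta$, and it extends to all $\theta<2$ because $\sigma_\ell\le\kappa$.

In the analytic case, also let $V$ run through a countable base of $X$. For $\nu$ in the resulting intersection and fixed $\theta,M$, the points $x$ satisfying (3.1) for some $h$ form a dense open set. A second application of Baire's theorem completes the proof. $\square$

**Proof of Theorem 3.1.** Mercer's theorem states that a continuous symmetric kernel, whose integral operator for a non-degenerate measure is positive, is the absolutely and uniformly convergent sum of its eigenfunction series [13,2].

Assume (i). After a change of sign, $K=R+G$ with $G$ positive semi-definite. Then $L_\nu$ has finitely many negative eigenvalues, and Mercer's theorem applies to $K+\sum_{\mu_\ell<0}\sigma_\ell\phi_\ell\otimes\phi_\ell$. This classical argument gives (ii), (iii) and the last assertion. Each of (ii) and (iii) implies (iv) with $\theta=1$. Finally, (iv) implies (i) by Theorem 3.2. $\square$

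## 4. A univariate exception

On an interval there are kernels far from definiteness for which Mercer's theorem holds with a bound independent of the measure. We show this by the method of compound kernels from total positivity [8].

**Theorem 4.1.** *The kernel $K(x,t)=e^{-xt}$ on $[0,1]$ has independent sections and is not essentially definite. Nevertheless, for every non-degenerate $\nu$ and every $k\geq 1$,*

$$
\sigma_k\|\phi_k\|_\infty^2\le\frac{e^{3k}}{(k-1)!}.
$$

**Proof.** For $\mathbf x\in[0,1]^k$ let $\Delta_k(\mathbf x)=\prod_{i<j}(x_j-x_i)$, and put $b_k=1/\prod_{j<k}j!$. The Harish-Chandra–Itzykson–Zuber formula [6] states that

$$
\det[e^{-x_it_j}]=(-1)^{k(k-1)/2}\,b_k\Delta_k(\mathbf x)\Delta_k(\mathbf t)\int_{U(k)}e^{-\operatorname{tr}(\operatorname{diag}(\mathbf x)U\operatorname{diag}(\mathbf t)U^*)}\,dU, \tag{4.1}
$$

where $dU$ is the Haar probability measure. The integral lies in $[e^{-k},1]$. So all kernel matrices are nonsingular, and the signs of their leading minors show that a matrix of order $2k$ has $k$ eigenvalues of each sign. This proves the first assertion.

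Give $[0,1]^k$ the measure $\nu^k/k!$, and let $Z_k>0$ be the squared $L^2$ norm of $\Delta_k$, with $Z_0=1$. On antisymmetric functions, the kernel (4.1) represents the $k$th exterior power of $L_\nu$, whose norm is $\sigma_1\cdots\sigma_k$. Testing on $\Delta_k$ for the lower bound and using the Hilbert–Schmidt norm for the upper bound, we get

$$
e^{-k}b_kZ_k\le\sigma_1\cdots\sigma_k\le b_kZ_k,\qquad\text{so that}\qquad\sigma_k\le\frac{e^{k}Z_k}{(k-1)!\,Z_{k-1}}. \tag{4.2}
$$

The function $\Phi(\mathbf x)=\det[\phi_i(x_j)]_{i,j\le k}$ is a unit eigenfunction with eigenvalue $\mu_1\cdots\mu_k$. Its eigenvalue equation, together with (4.1), (4.2) and the Cauchy–Schwarz inequality, gives $|\Phi|\le e^k|\Delta_k|/\sqrt{Z_k}$. Expanding the determinant along its first column and using $|\Delta_k(x,\mathbf x')|\le|\Delta_{k-1}(\mathbf x')|$, we find

$$
\sum_{i\le k}\phi_i(x)^2=\frac1{(k-1)!}\int\Phi(x,\mathbf x')^2\,d\nu^{k-1}(\mathbf x')\le\frac{e^{2k}Z_{k-1}}{Z_k}.
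$$

Multiplying by the bound for $\sigma_k$ finishes the proof. $\square$

Thus Theorem 3.1 is false for $d=1$. The kernel $e^{-x_1t_1}$ on $[0,1]^d$, whose eigenfunctions are those of the projected measure, shows that it is false in every dimension without Assumption A.

## 5. Convergence analysis

We return to $d\ge2$ and to the network (1.1). Regularity of the target is measured on the scale used in [18].

**Assumption B.** The marginal $\nu$ is non-degenerate, $y$ is bounded, and $f_\rho=\sum_\ell\sigma_\ell^rg_\ell\phi_\ell$ for some $0<r\le1$, with $\|g\|^2=\sum_\ell g_\ell^2<\infty$.

We call $K$ *smooth* if it is $C^\infty$ in a neighborhood of $X\times X$.

**Theorem 5.1.** *Let $K$ be smooth and symmetric and satisfy Assumption A. Let $0<r\le1$ and $\epsilon>0$.*

(i) *If $K$ is essentially definite, there is a choice $\lambda=\lambda(m)$ such that, for every $\rho$ satisfying Assumption B,*
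$$\|f_{\mathbf z}-f_\rho\|_\nu^2=O_P\big(m^{-\min\{2r,1\}+\epsilon}\big).$$

(ii) *If $K$ is not essentially definite, there is a choice $\lambda=\lambda(m)$ such that, for every such $\rho$,*
$$\|f_{\mathbf z}-f_\rho\|_\nu^2=O_P\big(m^{-r+\epsilon}\big).$$
*For some such $\rho$, no rule for choosing the coefficients $\alpha$ achieves $O_P(m^{-r-\epsilon})$.*

For each $r<1$, therefore, the rates in (i) hold for every distribution if and only if $K$ is essentially definite. The theorem follows from the two bounds below.

### 5.1. Lower bound

Neither symmetry nor smoothness is needed here. Rapidly decreasing masses are a standard device in lower bounds for a fixed distribution [5, Chapter 3]. We place them on nested sets with singular kernel matrices.

**Theorem 5.2.** *Suppose that $K$ satisfies Assumption A and is not essentially definite. There are a non-degenerate $\nu$ and integers $m_n\to\infty$ with the following property. For each $0<r\le1$ there is a target $f_\rho=\sum_nc_nK(\cdot,u_n)$ with $\sum_n|c_n|\le1$ such that the noiseless problem $y=f_\rho(x)$ satisfies Assumption B and, almost surely, for all large $n$,*

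$$
\inf_{\alpha\in\mathbb R^{m_n}}\|f_\alpha-f_\rho\|_\nu^2\ge\frac{m_n^{-r}}{\log m_n}.
$$

**Proof.** We first construct the points. Let $(q_n)$ be dense in $X$. By Lemma 2.2 choose a finite set $F_n$ with $\det K_{F_n}=0$ that contains $q_n$ and, if $n>1$, also $F_{n-1}\cup\{u_{n-1}\}$. Take $w$ with $w^\top K_{F_n}=0$ and $\sum_x|w_x|=1$, and put $\Lambda_nf=\sum_{x\in F_n}w_xf(x)$. Then

$$
\Lambda_nK(\cdot,t)=0\qquad(t\in F_n). \tag{5.1}
$$

By Assumption A there is $u_n\in X$ with $a_n=|\Lambda_nK(\cdot,u_n)|>0$. Note that $a_n\le\kappa$.

Next we choose the masses. For increasing integers $m_n\ge2$ set

$$
p_{n+1}=\frac{2^{-n}}{m_n},\qquad p_1=1-\sum_{n\ge2}p_n\ge\frac12,\qquad\nu=\sum_{n\ge1}\frac{p_n}{|F_n|}\sum_{x\in F_n}\delta_x .
$$

This measure is non-degenerate. Each point of $F_n$ has mass at least $\pi_n$, where $\pi_1=1/(2|F_1|)$ and $\pi_n=p_n/|F_n|$ for $n\ge2$. Since $\pi_n$ does not depend on $m_n$, we can choose the $m_n$ successively so that

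$$
\log m_n\ge\frac{4\cdot8^n|F_{n+1}|}{\pi_na_n^2},\qquad m_{n+1}\ge m_n\Big(\frac{4\kappa}{a_n}\Big)^n. \tag{5.2}
$$

Now put $c_n=2^{-n}\pi_{n+1}^{r/2}$. We have $K(\cdot,u_n)=L_\nu h$ with $h=\mathbf 1_{\{u_n\}}/\nu(\{u_n\})$ and $\|h\|_\nu^2\le\pi_{n+1}^{-1}$. With $h_\ell=\langle h,\psi_\ell\rangle_\nu$, Hölder's inequality gives

$$
\sum_\ell\sigma_\ell^{-2r}\langle K(\cdot,u_n),\phi_\ell\rangle_\nu^2\le\Big(\sum_\ell h_\ell^2\Big)^r\Big(\sum_\ell\sigma_\ell^2h_\ell^2\Big)^{1-r}\le\kappa^2\pi_{n+1}^{-r}.
$$

Summing over $n$ shows that $f_\rho$ satisfies Assumption B with $\|g\|\le\kappa$.

Finally we estimate the error. We have $c_{k+1}\le c_k/2$ for all $k$. For $n\ge2/r$, (5.2) gives

$$
c_{n+1}/c_n\le(m_n/m_{n+1})^{r/2}\le a_n/(4\kappa).
$$

By (5.1), $\Lambda_n$ annihilates the terms of $f_\rho$ with index less than $n$. Therefore

$$
|\Lambda_nf_\rho|\ge c_na_n-2\kappa c_{n+1}\ge c_na_n/2 .
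$$

Since $\nu(X\setminus F_n)\le2^{1-n}/m_n$, the Borel–Cantelli lemma shows that almost surely $x_1,\dots,x_{m_n}\in F_n$ for all large $n$. Then $\Lambda_nf_\alpha=0$ for every $\alpha\in\mathbb R^{m_n}$. As $|\Lambda_nf|\le\pi_n^{-1/2}\|f\|_\nu$, we obtain

$$
\|f_\alpha-f_\rho\|_\nu^2\ge\frac{\pi_nc_n^2a_n^2}4\ge\frac{\pi_na_n^2}{4\cdot8^n|F_{n+1}|}\,m_n^{-r}\ge\frac{m_n^{-r}}{\log m_n}.\qquad\square
$$

These targets can be easy for a positive kernel. In Example 2.3 the sections $K(\cdot,u)$ have bounded norm in the reproducing kernel Hilbert space of $e^{-b|x-t|^2}$. So $f_\rho$ has regularity $\frac12$ for that Gaussian, whose network learns it at the rate $m^{-1+\epsilon}$ by Theorem 5.1(i).

### 5.2. Upper bounds

We split the spectrum at $\sqrt\lambda$ and compare empirical and true norms on the leading eigenspace, as in the stability analysis of least squares [1]. For $\theta=2$, the restriction on $\lambda$ below resembles the one for random features [16], where the centers are independent of the data.

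**Theorem 5.3.** *Let $K$ be smooth and symmetric, and let Assumption B hold. Put $\theta=1$ if $K$ is essentially definite and $\theta=2$ otherwise. Let*

$$
N=N(\lambda)=1+\sum_\ell\min\{1,\sigma_\ell/\sqrt\lambda\}.
$$

*There is a constant $C$, depending only on $K$, $\rho$ and $r$, such that for $\lambda,\delta\in(0,1)$ and $m\ge CN\lambda^{-\theta/2}/\delta$, with probability at least $1-5\delta$,*

$$
\|f_{\mathbf z}-f_\rho\|_\nu^2\le CN^2\delta^{-3}\big(\lambda^r+m^{-1}\big).
$$

**Proof.** Constants $C'$ below depend only on $K$ and $\nu$. Put $s=\sqrt\lambda$ and

$$
K'=\sum_{\sigma_\ell>s}\mu_\ell\phi_\ell\otimes\phi_\ell,\qquad K''=K-K',\qquad f'=\sum_{\sigma_\ell>s}\sigma_\ell^rg_\ell\phi_\ell .
$$

Then $K'$ has rank at most $N$, and $\|f_\rho-f'\|_\nu\le s^r\|g\|$. We claim that

$$
\sup_x\sum_{\sigma_\ell>s}\phi_\ell(x)^2\le C's^{-\theta},\qquad\iint (K'')^2\,d\nu\,d\nu\le s^2N,\qquad\int K''(x,x)^2\,d\nu\le C'Ns^{2-\theta}. \tag{5.3}
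$$

The first bound follows from $(M_\theta)$ and the second from the definition of $N$. For the third, if $\theta=1$, Mercer's expansion gives $|K''(x,x)|\le\sum_{\sigma_\ell\le s}\sigma_\ell\phi_\ell(x)^2$, and this function is bounded by $C'$ and has integral at most $sN$. If $\theta=2$, (1.2) gives $K'(x,x)^2\le\kappa^2\sum_{\sigma_\ell>s}\phi_\ell(x)^2$, whose integral is at most $\kappa^2N$, and $|K|\le\kappa$.

Give $\mathbb R^m$ the norm $|a|^2=\frac1m\sum_ia_i^2$. Let

$$
Sf=(f(x_i))_{i=1}^m,\qquad Ta=\frac1m\sum_ia_iK(\cdot,x_i)\in L^2_\nu,\qquad A=ST=\tfrac1m[K(x_i,x_j)],
$$

and define $T',T'',A',A''$ in the same way from $K',K''$. Substituting $a=m\alpha$ in (1.1) gives $f_{\mathbf z}=T(A^2+\lambda)^{-1}A\mathbf y$.

Let $\Gamma$ be the matrix with entries $\frac1m\sum_i\phi_k(x_i)\phi_\ell(x_i)$, for $\sigma_k,\sigma_\ell>s$. By (5.3) and the condition on $m$, with $C$ large enough,

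$$
\mathbb E\|\Gamma-I\|_{HS}^2\le\frac{C'Ns^{-\theta}}m\le\frac\delta4,\qquad\mathbb E\|T''\|_{HS}^2\le s^2N,\qquad\mathbb E\|A''\|_{HS}^2\le s^2N+\frac{C'Ns^{2-\theta}}m\le2s^2N .
$$

Put $\tau=\sqrt{2N/\delta}$. By Markov's inequality, with probability at least $1-4\delta$,

$$
\|\Gamma-I\|\le\tfrac12,\qquad\|T''\|\le\tau s,\qquad\|A''\|_{HS}\le\tau s,\qquad|S(f_\rho-f')|\le\tau s^r\|g\|. \tag{5.4}
$$

Fix inputs satisfying (5.4), and write $Q(a)=|Aa|^2+\lambda|a|^2$. The bound on $\Gamma$ gives $\|T'a\|_\nu\le\sqrt2\,|A'a|$. Hence

$$
\|Ta\|_\nu^2\le\big(\sqrt2\,|Aa|+(1+\sqrt2)\tau s|a|\big)^2\le7\tau^2Q(a). \tag{5.5}
$$

Write $\mathbf y=Sf_\rho+\xi$ and, correspondingly, $f_{\mathbf z}=Ta_1+Ta_2$.

To estimate $Ta_1$, let $\eta=(\sigma_\ell^rg_\ell/\mu_\ell)_{\sigma_\ell>s}$ and $a^*=S\sum_{\sigma_\ell>s}(\Gamma^{-1}\eta)_\ell\phi_\ell$. Then $T'a^*=f'$ and $|a^*|^2=\eta^\top\Gamma^{-1}\eta\le2s^{2r-2}\|g\|^2$. By (5.4),

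$$
\|Ta^*-f_\rho\|_\nu\le3\tau s^r\|g\|,\qquad|Aa^*-Sf_\rho|\le3\tau s^r\|g\| .
$$

The vector $a_1$ minimizes $J(a)=|Aa-Sf_\rho|^2+\lambda|a|^2$. Therefore

$$
Q(a_1-a^*)=J(a^*)-J(a_1)\le10\tau^2\lambda^r\|g\|^2 .
$$

For the noise term, $Q(a_2)=\frac1m\xi^\top A^2(A^2+\lambda)^{-1}\xi$. Since $A'$ has rank at most $N$, the Eckart–Young theorem gives

$$
\operatorname{tr}A^2(A^2+\lambda)^{-1}\le N+\lambda^{-1}\|A''\|_{HS}^2\le2\tau^2 .
$$

Given the inputs, the $\xi_i$ are independent and centered, with variances at most $M^2$ if $|y|\le M$. So $Q(a_2)\le2M^2\tau^2/(m\delta)$ with conditional probability at least $1-\delta$.

The result follows by applying (5.5) to the last two terms of $f_{\mathbf z}-f_\rho=(Ta^*-f_\rho)+T(a_1-a^*)+Ta_2$. $\square$

**Proof of Theorem 5.1.** Extend $K$ to a smooth periodic function and truncate its Fourier series. This gives approximations of rank $n$ with uniform error $O(n^{-k})$ for every $k$. Hence $\sigma_\ell=O(\ell^{-k})$ for every $k$, and $N(\lambda)=O(\lambda^{-\zeta})$ for every $\zeta>0$.

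Take $\lambda=m^{-2\beta/\theta}$ with $0<\beta<1$. Theorem 5.3 applies for all large $m$ and gives

$$
\|f_{\mathbf z}-f_\rho\|_\nu^2=O_P\big(m^{\zeta}(m^{-2r\beta/\theta}+m^{-1})\big)
$$

for every $\zeta>0$. Choosing $\beta$ close to $1$ proves both upper bounds. The last assertion follows from Theorem 5.2. $\square$

## 6. Discussions

For symmetric multivariate kernels with independent sections, one property decides whether Mercer's expansion holds for every marginal and whether the assumption of [18] is distribution-free. For smooth kernels it also decides whether networks attain the rates of positive kernels at regularity $r<1$. That property is definiteness up to finite rank, and neither analyticity nor a decomposition into two Mercer kernels can replace it. The preference for positive kernels discussed in [18] is thus supported by a lower bound. For smooth kernels the gap in the exponent closes at $r=1$.

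The mechanism is a nonzero network that vanishes at all of its own centers. Nearly singular kernel matrices also confirm the conjecture, made after Theorem 4.2 of [18], that $\|(\lambda I+TSTS)^{-1}\|$ need not be bounded by $1/\lambda$. Take $K(x,t)=x+t$ on $[-1,1]$, with all sample points at $s=\sqrt\lambda/2$. The inverse maps the constant $1$ to $\lambda^{-1}\big(1-(x+s)/(2\sqrt\lambda)\big)$. So the order $\lambda^{-3/2}$ of the bound proved there is attained.

The negative results are worst-case statements, and the marginal in Theorem 5.2 is discrete. Some irregularity of the marginal is unavoidable. If $K$ is smooth, $\Omega$ is a Lipschitz domain and $\nu$ has a density bounded below, then $\|\phi_\ell\|_{C^k}\le C_k/\sigma_\ell$, and the Gagliardo–Nirenberg inequality gives $(M_\theta)$ for all $\theta>0$. Even so, the sets $\mathcal U(1,M,X)$ are open and dense. For the kernels of Theorem 3.2, the constant in $(M_1)$ is therefore unbounded over the smooth positive densities in every weak neighborhood of every measure.

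Without symmetry, Theorems 3.2 and 5.2 still apply, but essential definiteness is no longer sufficient for $(M_1)$. A Gaussian plus a continuous skew-symmetric kernel has positive determinants and need not be of trace class. A necessary and sufficient condition for non-symmetric kernels, and a classification in dimension one, remain open.
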